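\documentclass[conference,10pt]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,bm}
\allowdisplaybreaks
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\bA}{\mathbf{A}}\newcommand{\bI}{\mathbf{I}}
\newcommand{\bN}{\mathbf{N}}\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bS}{\mathbf{S}}\newcommand{\bV}{\mathbf{V}}
\newcommand{\bY}{\mathbf{Y}}\newcommand{\bP}{\bm{\Pi}}
\newcommand{\vb}{\mathbf{b}}\newcommand{\ve}{\mathbf{e}}
\newcommand{\vf}{\mathbf{f}}\newcommand{\vg}{\mathbf{g}}
\newcommand{\vn}{\mathbf{n}}\newcommand{\vr}{\mathbf{r}}
\newcommand{\vu}{\mathbf{u}}\newcommand{\vv}{\mathbf{v}}
\newcommand{\vx}{\mathbf{x}}\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\cF}{\mathcal{F}}\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}\newcommand{\cT}{\mathcal{T}}
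\newcommand{\cW}{\mathcal{W}}\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\mL}{m_{\mathrm{LMP}}}\newcommand{\mF}{m_{\mathrm{FR}}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\ran}{range}

\begin{document}

\title{Worst-Case Limits of Least Matching Pursuit\\ for Wide Blocks and Gaussian Measurements:\\ The Exponents $3/2$ and $4/3$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Least matching pursuit (LMP) looks for an unused radio-frequency channel by running block orthogonal matching pursuit (BOMP) and returning the unselected block with the smallest accumulated correlation. Its inventors left the analysis of this criterion open. We determine, up to constant factors, how many Gaussian measurements LMP needs to succeed on all signals with at most $K$ used blocks and dynamic range $R$, for every iteration count $P\le K$. We assume $B\ge 3K$ blocks of width $d\ge\ln B$. Our lower bounds also assume that $K$, $R$, and $M/(dK)$ exceed an absolute constant, where $M$ is the number of measurements. For fixed $R$ and $P=K$, the threshold is of order $dK^{3/2}$, whereas correlation thresholding needs order $dK^2$. Using only the final residual lowers the threshold to order $dK^{4/3}$. No selection rule that is monotone in the BOMP correlations does better: we construct a signal in which one used block looks emptier than every unused candidate at every iteration.
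\end{abstract}

\section{Introduction}

A cognitive radio that wants to transmit needs one free channel, not a map of the whole spectrum. This suggests that a receiver with compressive measurements can do less than full sparse recovery. Yoo \emph{et al.}~\cite{yoo} proposed zero-detection group thresholding (ZD-GroTh), which returns the block least correlated with the measurements, and analyzed it for random supports. Information-theoretic bounds for finding inactive variables appear in~\cite{sharma}, and sparse sensing matrices for this task in~\cite{zein}.

G\"on\"ulta\c{s} \emph{et al.}~\cite{lmp} gave a deterministic coherence condition for ZD-GroTh. For a Gaussian matrix and $K$ used blocks of width $d$ and dynamic range $R$, it calls for order $dR^2K^2$ measurements. To weaken the effect of dynamic range, they first remove strong blocks with block orthogonal matching pursuit (BOMP)~\cite{bomp}. They considered thresholding the final residual, but preferred to add up the correlations of all iterations. The resulting method, least matching pursuit (LMP), performed well in their simulations, and they posed its analysis as an open problem. We are not aware of an earlier worst-case analysis of either criterion.

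Greedy \emph{recovery} is better understood. Donoho~\cite{donoho} and Rauhut~\cite{rauhut} showed that signals tailored to a random matrix can mislead greedy selection. With restricted isometries, orthogonal matching pursuit nevertheless recovers all sparse signals in $30K$~\cite{zhang} or even $2.8K$ iterations~\cite{wang}, and signals of bounded dynamic range in $(1+\epsilon)K$ iterations~\cite{livshitz}. A quadratic barrier for variable selection under adversarial noise was recently proved in~\cite{chen}. These results do not decide when LMP fails, since LMP can return a correct answer after BOMP has made many mistakes.

\subsection{Contributions}
We give deterministic success conditions for LMP and for the final-residual rule for all $P\le K$ iterations. We then prove matching lower bounds for Gaussian matrices with wide blocks, when $K$, $R$, and $M/(dK)$ exceed an absolute constant. In this setting we obtain three conclusions.
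\begin{itemize}
\item With $P=K-1$, the LMP threshold is of order $dR^2K^{3/2}$. LMP thus breaks the quadratic barrier in $K$, but depends on $R$ exactly as ZD-GroTh does.
\item With the same iterations, the final-residual threshold is of order $d\min\{R^{2/3}K^{4/3},K^2\}$. Accumulating correlations is therefore harmful in the worst case.
\item For each $P$, the final-residual rule is order-optimal among all monotone rules. In particular, no nonnegative reweighting of the LMP sum can beat it.
\end{itemize}
Aligning coefficients with cross-correlations to cause a wrong selection is an idea from~\cite{donoho,rauhut}, and our count of wrong selections (Lemma~\ref{lem:wrong}) is in the spirit of~\cite{zhang,wang,livshitz}. The main new ingredient is a signal that steers the entire run of BOMP while hiding one used block from all of its residuals.

\subsection{Notation}
Norms are Euclidean or spectral. For a set $\cI$ of blocks, $\bA_\cI$ and $\vx_\cI$ are the corresponding submatrix and subvector, $\bP_\cI$ is the orthogonal projector onto $\ran(\bA_\cI)$, and $\bP_\cI^\perp=\bI-\bP_\cI$. The symbols $\lesssim$, $\gtrsim$, $\asymp$, and $O(\cdot)$ hide absolute constants. A \emph{Gaussian} matrix with $M$ rows has i.i.d.\ $\mathcal{CN}(0,1/M)$ entries.

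\section{System Model and Selection Rules}

\subsection{Block-Sparse Signals}
We observe $\vy=\sum_{j=1}^B\bA_j\vx_j+\vn$ with $\bA_j\in\mathbb{C}^{M\times d}$. Block $j$ is \emph{used} if $\vx_j\ne\mathbf{0}$. For $R\ge1$, let $\cX(K,R)$ be the set of signals with at most $K$ used blocks, each satisfying $1\le\|\vx_j\|\le R$. A rule \emph{succeeds} if it returns an unused block. Throughout, $B\ge3K$ and $0\le P\le K$.

\subsection{Rules Based on BOMP}
BOMP starts from $\Omega^0=\varnothing$. At iteration $t=0,1,\ldots$, it computes
\[
\vr^t=\bP_{\Omega^t}^\perp\vy,\qquad \lambda_j^t=\|\bP_j\vr^t\|,
\]
and forms $\Omega^{t+1}$ by adding the unselected block with the largest $\lambda_j^t$. Ties go to the smallest index. Note that $\lambda_j^t=\|(\bA_j^H\bA_j)^{-1/2}\bA_j^H\vr^t\|$ is the normalized correlation of~\cite{lmp}. LMP (for $P\ge1$) and the final-residual (FR) rule return, respectively,
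\[
\argmin_{j\notin\Omega^P}\sum_{t=0}^{P-1}\lambda_j^t
\qquad\text{and}\qquad
\argmin_{j\notin\Omega^P}\lambda_j^P.
\]
For $P=0$, the FR rule is ZD-GroTh.

\begin{definition}
A rule is \emph{monotone} if it returns a block $l\notin\Omega^P$ for which no $i\notin\Omega^P$ satisfies $\lambda_i^t<\lambda_l^t$ for all $t=0,\ldots,P$.
\end{definition}

Apart from this requirement, a monotone rule may depend on $\bA$ and $\vy$ in any way. Examples are LMP, the FR rule, and minimization over $j$ of any nonzero nonnegative combination, maximum, or median of $\lambda_j^0,\ldots,\lambda_j^P$.

\section{Limits of Least Matching Pursuit}

Our results are stated in terms of
\begin{align}
\mL&=R^2K^{3/2}+R^2(K-P)^2,\label{eq:mL}\\
\mF&=R^{2/3}K^{4/3}+R^2(K-P)^2,\label{eq:mF}
\end{align}
with the following \emph{caps}. If $P=K$, we replace $\mL$ by its minimum with $K^2$. If $P\ge K-1$, we replace $\mF$ by its minimum with $K^2$.

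\subsection{Success Guarantees}
\begin{definition}
The matrix $\bA$ is \emph{$\mu$-regular} if, for every ordered list $\cI$ of $k\le3K$ distinct blocks, $\bA_\cI$ has full column rank and
\[
\|\bA_\cI^H\bA_\cI-\bI\|\le\mu\sqrt k,\qquad \|\bN_\cI\|\le\mu\sqrt k.
\]
Here, $\bN_\cI$ is the strictly block-upper-triangular part of the triangular factor in the QR decomposition of $\bA_\cI$.
\end{definition}

The next two statements are proved in Appendices~\ref{app:reg} and~\ref{app:upper}.

\begin{lemma}\label{lem:reg}
If $M\ge3K(d+\ln B)$, then a Gaussian $\bA$ is $\mu$-regular with $\mu\asymp\sqrt{(d+\ln B)/M}$, with probability at least $1-1/(2B)$.
\end{lemma}

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ with the following property. Let $\bA$ be $\mu$-regular, $\vx\in\cX(K,R)$, and $\|\vn\|\le1/20$. Then LMP succeeds if $\mu^{-2}\ge C\mL$, and the FR rule succeeds if $\mu^{-2}\ge C\mF$.
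\end{theorem}

For $d\ge\ln B$, order $d\,\mL$ and $d\,\mF$ Gaussian measurements therefore suffice for all such signals and noise vectors simultaneously.

\subsection{Matching Lower Bounds}
Our main result shows that both guarantees are tight, even without noise. The proof is in Appendices~\ref{app:hide} and~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
There are absolute constants $C,c>0$ with the following property. Let $K,R\ge C$, $d\ge\ln B$, and $M\ge CdK$. Let $\bA$ be Gaussian and $\vn=\mathbf{0}$.
\begin{enumerate}
\item[(i)] If $M\le c\,d\,\mF$, then with probability at least $1-1/B$ there is an $\vx\in\cX(K,R)$ on which every monotone rule fails.
\item[(ii)] If $P\ge1$ and $M\le c\,d\,\mL$, then with probability at least $1-1/B$ there is an $\vx\in\cX(K,R)$ on which LMP fails.
\end{enumerate}
In both cases, $\vx$ has exactly $K$ used blocks.
\end{theorem}

The exponents can be understood informally as follows. Put $m=M/d$. The correlation of one weak block can be canceled by $h\asymp\sqrt m/R$ strong blocks, and BOMP can be made to waste about $K^2/m$ iterations on unused blocks. For $P=K$, the canceling blocks survive to the end if $K^2/m\gtrsim h$, that is, if $m\lesssim R^{2/3}K^{4/3}$. For larger $m$, the weak block becomes visible, but only during the last $h$ iterations, which adds about $h$ to its LMP score. Meanwhile, interference adds about $RK^{3/2}/\sqrt m$ to the score of each unused block. LMP overlooks the late evidence if $m\lesssim R^2K^{3/2}$.

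\section{Comparison of the Rules}

Table~\ref{tab:main} lists special cases of the two theorems. Its first row shows that, for Gaussian matrices, the order of the condition in~\cite[Prop.~1]{lmp} cannot be improved. By \eqref{eq:mL} and \eqref{eq:mF}, both rules remain quadratic in $K$ if $P$ is at most a fixed fraction of $K$ smaller than one. For fixed $R$, LMP reaches the exponent $3/2$ once $K-P\lesssim K^{3/4}$, and the FR rule reaches $4/3$ once $K-P\lesssim K^{2/3}$.

\begin{table}[t]
\centering
\caption{Threshold for $M/d$, up to constants, in the setting of Theorem~\ref{thm:lower}}
\label{tab:main}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\hline
Rule & $P$ & Threshold\\
\hline
ZD-GroTh & $0$ & $R^2K^2$\\
LMP & $K-1$ & $R^2K^{3/2}$\\
LMP & $K$ & $\min\{R^2K^{3/2},K^2\}$\\
FR, best monotone rule & $K-1$, $K$ & $\min\{R^{2/3}K^{4/3},K^2\}$\\
\hline
\end{tabular}
\end{table}

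Theorem~\ref{thm:lower} is a limit on selection rules, not on the information in $\vy$. In its range, $\bA$ is a block restricted isometry, so convex programming recovers $\vx$ exactly~\cite{eldar}. Some assumption on the matrix is also unavoidable. If $2K+1$ blocks are orthogonal to each other and to all other blocks, then one of them is unused and unselected, and it is recognized without noise by $\lambda_j^0=0$. Returning it is a monotone rule that needs only $O(dK)$ measurements. Finally, our signals depend on $\bA$ and our constants are not optimized, so there is no conflict with the small, average-case experiments of~\cite{lmp}.

\section{Conclusions}
For Gaussian measurements and wide blocks, and under the size conditions of Theorem~\ref{thm:lower}, we have determined the worst-case measurement threshold of LMP for every $P\le K$. At fixed dynamic range and $P=K$, LMP improves the exponent of $K$ from $2$ to $3/2$. Monotone rules can improve it to $4/3$ and no further. Lower bounds for narrow blocks, for dynamic range close to one, and for structured schemes such as the wavelet sampler of~\cite{lmp} remain open.

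\appendices

\section{Regular Matrices}\label{app:reg}

\begin{proof}[Proof of Lemma~\ref{lem:reg}]
Fix a list $\cI$ of length $k$. In the Gram--Schmidt process, the inner products of a new column with the earlier orthonormal vectors are i.i.d.\ $\mathcal{CN}(0,1/M)$, conditionally on the earlier columns. Hence the entries of $\bN_\cI$ are independent, and each is zero or $\mathcal{CN}(0,1/M)$. Put $\eta=(\sqrt{kd}+\xi)/\sqrt M$. The standard bounds~\cite[Thms.~4.4.5 and 4.6.1]{vershynin}, which also hold for complex entries, give
\[
\|\bN_\cI\|\lesssim\eta,\qquad \|\bA_\cI^H\bA_\cI-\bI\|\lesssim\eta+\eta^2
\]
with probability at least $1-4e^{-\xi^2}$. Take $\xi^2=5k\ln B$, so that $\eta\lesssim1$, and sum over $k$ and the at most $B^k$ lists.
\end{proof}

From now on, $\delta=2\mu\sqrt K\le1/100$. This follows from the hypotheses of either theorem when $C$ is large. The singular values of any $\bA_\cI$ with $|\cI|\le3K$ are then within a factor $1.01$ of one. In particular, $\|\bP_j\vr\|$ and $\|\bA_j^H\vr\|$ agree up to this factor, and indeed up to $1+O(\delta)$. For disjoint $\Omega,\cJ$ with $|\Omega|+|\cJ|\le3K$, we have $\|\bA_\Omega^H\bA_\cJ\|\le\mu\sqrt{3K}$, and hence
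\begin{align}
\|\bP_\Omega\bA_\cJ\|&\le\delta,\label{eq:cross}\\
\|\bA_\cJ^H\bP_\Omega^\perp\bA_\cJ-\bI\|&\le\mu\sqrt{|\cJ|}+4\mu^2K\le\delta.\label{eq:gram}
\end{align}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Let $\cT^t$ be the set of used blocks outside $\Omega^t$. Both rules succeed if $\cT^P=\varnothing$, so assume $\cT^P\ne\varnothing$. For $t\le P$ and $\cT=\cT^t$, we have $\vr^t=\bP_{\Omega^t}^\perp(\bA_\cT\vx_\cT+\vn)$. By \eqref{eq:gram} and $\|\vx_\cT\|\ge1$,
\begin{align}
\|\bA_\cT^H\vr^t-\vx_\cT\|&\le(\mu\sqrt{|\cT|}+4\mu^2K)\|\vx_\cT\|+0.06\label{eq:fine}\\
&\le0.07\|\vx_\cT\|.\label{eq:coarse}
\end{align}

\begin{lemma}\label{lem:wrong}
If $\cT^P\ne\varnothing$, then $\Omega^P$ contains at most $400\mu^2K^2$ unused blocks.
\end{lemma}

\begin{proof}
By \eqref{eq:coarse}, $\Lambda^t=\max_j\lambda_j^t>1/2$. For $\theta\in\{1,2,4,\ldots\}$, let $w_\theta$ count the iterations $t<P$ that select an unused block and satisfy $\theta/2<\Lambda^t\le\theta$. If $w_\theta>0$, let $t_0$ be the first of them and put $\cT=\cT^{t_0}$.

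A block $j\in\cT$ with $\|\vx_j\|>2\theta$ satisfies $\|\bA_j^H\vr^{t_0}-\vx_j\|\ge0.49\|\vx_j\|$. By \eqref{eq:coarse}, such blocks carry at most half of $\|\vx_\cT\|^2$. Thus
\[
\|\vx_\cT\|^2\le2\sum_{j:\|\vx_j\|\le2\theta}\|\vx_j\|^2 .
\]

Let $\cI$ list $\Omega^P$ in order of selection, followed by $\cT^P$. Let $\bQ_t$ be the block of the orthonormal QR factor that belongs to the selection at iteration $t$. For $t\ge t_0$,
\[
\Lambda^t\le\|\bP_{\Omega^{t+1}}\vr^t\|=\|\bQ_t^H\vy\|=\|\bQ_t^H(\bA_\cT\vx_\cT+\vn)\|.
\]
If the selected block is unused, then $\bQ_t^H\bA_\cT\vx_\cT$ is the corresponding block of $\bN_\cI\tilde\vx$, where $\tilde\vx$ is $\vx_\cT$ padded with zeros. Summing squares gives
\[
w_\theta\theta^2/4\le2\delta^2\|\vx_\cT\|^2+2\|\vn\|^2.
\]
For each $j$, the sum of $\|\vx_j\|^2/\theta^2$ over dyadic $\theta\ge\|\vx_j\|/2$ is at most $16/3$. Therefore $\sum_\theta w_\theta\le86\delta^2K+0.03$. The left side is an integer, so it is at most $100\delta^2K=400\mu^2K^2$.
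\end{proof}

With $w=400\mu^2K^2$, the lemma gives $|\cT^t|\le K-t+w$ for $t\le P$. Choose a set $\cZ$ of $K$ unused blocks outside $\Omega^P$. Applying \eqref{eq:gram} to $\cZ\cup\cT^t$ gives $\|\bA_\cZ^H\vr^t\|\le\delta\|\vx_{\cT^t}\|+0.06$. By Cauchy--Schwarz,
\begin{equation}\label{eq:mean}
\frac1K\sum_{l\in\cZ}\lambda_l^t\le3\mu\|\vx_{\cT^t}\|+\frac{0.07}{\sqrt K}.
\end{equation}
It suffices to show that every block in $\cT^P$ has a larger score than the average over $\cZ$.

\emph{The cap is active.} Then $\mu^{-2}\ge CK^2$, so $w<1$. For $P=K$, this contradicts $\cT^P\neq\varnothing$. For the FR rule with $P=K-1$, we get $\cT^P=\{i\}$. By \eqref{eq:coarse}, $\lambda_i^P\ge0.9\|\vx_i\|$, which exceeds \eqref{eq:mean}.

\emph{The cap is not active.} For both rules,
\[
\mu^3RK^2\le C^{-3/2},\qquad \mu R(K-P)\le C^{-1/2}.
\]
Put $h_0=1/(10\mu R)$. For large $C$, we have $K-P+w\le h_0/2$. If $|\cT^t|\le h_0$, then \eqref{eq:fine} is at most
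\[
0.1+4\sqrt{\mu^3RK^2/10}+0.06\le0.2 .
\]
Consequently,
\begin{equation}\label{eq:visible}
\lambda_i^t\ge0.7\quad\text{for } i\in\cT^t \text{ and } P-h_0/2\le t\le P.
\end{equation}
At $t=P$, we have $1\le|\cT^P|\le h_0$, so \eqref{eq:mean} is at most $3\mu Rh_0+0.07=0.37$. This proves the claim for the FR rule.

For LMP, we also have $\mu R\le C^{-1/2}K^{-3/4}$, so $h_0\ge4K^{3/4}$. By \eqref{eq:visible}, each block in $\cT^P$ has score at least $0.7\min\{P,K^{3/4}\}$. By \eqref{eq:mean}, the average score over $\cZ$ is at most
\[
P\Big(3\mu R\sqrt K+\frac{0.07}{\sqrt K}\Big)\le\frac{0.1P}{K^{1/4}}\le0.1\min\{P,K^{3/4}\}.
\]
This completes the proof.\hfill$\square$

\section{Hiding a Used Block}\label{app:hide}

Let $m=M/d$ and $\kappa=m^{-1/2}$. For constants $C_1$ and $c_1$, define
\[
h=\lceil C_1\sqrt m/R\rceil,\quad \sigma=c_1K^2/m,\quad s=\min\{P,\lfloor\sigma\rfloor\}.
\]

\begin{lemma}\label{lem:hide}
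There are absolute constants $C_1,c_1,C$ with the following property. Assume $K,R\ge C$, $d\ge\ln B$, $m\ge CK$, and $h\le K/4$, and let $\bA$ be Gaussian. With probability at least $1-1/B$, there are a signal $\vx\in\cX(K,R)$ with exactly $K$ used blocks, a used block $i$, and an integer $q\le K/2$ with $q=h+1$ or $q\le\sigma$, such that BOMP on $\vy=\bA\vx$ behaves as follows. Put $\tau=K+s-q$.
\begin{enumerate}
\item[(a)] The first $s$ selections are unused blocks. The next $K-q$ are used blocks other than $i$.
\item[(b)] For each unused $l\notin\Omega^s$ and each $t\le\tau$, we have $\lambda_l^t>0$ and $\lambda_i^t\le\lambda_l^t/2$. For $t\le K/2$, also $\lambda_l^t\gtrsim\kappa R\sqrt K$.
\item[(c)] If $q=h+1$, then the next $h$ selections are also used blocks other than $i$, and $\lambda_i^t\lesssim\kappa Rh$ for $\tau\le t\le\tau+h$.
\end{enumerate}
\end{lemma}

The proof uses a further constant $\epsilon\le1/4$. We fix $C_1$, $\epsilon$, $c_1$, and $C$ in this order, and hidden constants depend on none of them. By Lemma~\ref{lem:reg}, we may assume that $\bA$ is $\mu$-regular with $\mu\asymp\kappa$. Then $\delta\asymp\kappa\sqrt K$ is as small as we wish, and $s\le\sigma\le K/4$.

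\subsection{Probabilistic Estimates}
Each of the following statements fails with probability at most $e^{-10d}\le B^{-10}$.
\begin{enumerate}
\item[(F1)] If $\bV$ has at most $d$ columns and is independent of $\bA_j$, then $\|\bA_j^H\bV\|\lesssim\kappa\|\bV\|$.
\item[(F2)] If $\vv$ is independent of $\bA_j$, then $\|\bA_j^H\vv\|\gtrsim\kappa\|\vv\|$.
\item[(F3)] If $\vv$ is uniform on a sphere centered at zero in a subspace of dimension at least $M/2$, and $\mathbf{D}$ is a fixed matrix of rank at most $d$, then $\|\mathbf{D}\vv\|\lesssim\kappa\|\mathbf{D}\|\|\vv\|$.
\item[(F4)] A $d\times d$ matrix with i.i.d.\ $\mathcal{CN}(0,1)$ entries has smallest singular value at most $\epsilon\sqrt d$.
\end{enumerate}
The first three follow from the Gaussian norm bound used in Appendix~\ref{app:reg} and chi-square tail bounds. For (F4), Edelman's formula~\cite{edelman} says that the smallest squared singular value exceeds $\xi$ with probability $e^{-d\xi}$. The failure probability is thus $e^{-\epsilon^2d^2}$, and $d\ge\ln B$ is large. We invoke these statements $O(B^2)$ times, so all instances hold with probability at least $1-1/(2B)$.

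\subsection{The Signal}
Before drawing $\bA$, fix disjoint sets of blocks $\cG_0,\cG_1,\ldots,\cG_{\bar L}$, $\cH$, and $\{i\}$. The set $\cG_0$ consists of $s$ unused decoys, and $|\cH|=h$. Starting from $q_0=K$, define
\[
|\cG_\ell|=\min\{\lceil\epsilon q_{\ell-1}\rceil,\,q_{\ell-1}-h-1\},\quad q_\ell=q_{\ell-1}-|\cG_\ell|,
\]
and stop when $q_{\bar L}=h+1$. Then $|\cG_1|=\lceil\epsilon K\rceil$ and $q_\ell\ge q_{\ell-1}/2$. For $1\le k<\bar L$, we have $|\cG_k|\ge\epsilon q_{k-1}$, and hence $\sqrt{|\cG_k|}\le2(\sqrt{q_{k-1}}-\sqrt{q_k})/\sqrt\epsilon$. Telescoping gives
\begin{equation}\label{eq:tele}
\sum_{k>\ell}\sqrt{|\cG_k|}\le3\sqrt{q_\ell/\epsilon}.
\end{equation}

Let $\bS_\ell=\sum_{j\in\cG_\ell}\bA_j$. Let $\vb$ and $\vu$ be the normalized first columns of $\bS_0$ and $\bA_i$, respectively. If $s=0$, let $\vb$ be a fixed unit vector. For $\ell\ge2$, let $\vz_\ell$ be a unit vector minimizing $\|\bP_i\bS_\ell\vz\|$, chosen as a measurable function of $\bS_\ell^H\bP_i\bS_\ell$. With $a_\ell=R\max\{1/2,\,1-(\ell-1)\sqrt\delta\}$, set
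\begin{align*}
\vx_j&=R\,\bA_j^H\vb/\|\bA_j^H\vb\|, && j\in\cG_1,\\
\vx_j&=a_\ell\vz_\ell, && j\in\cG_\ell,\ \ell\ge2,\\
\vx_j&=(R/4)\,\bA_j^H\vu/\|\bA_j^H\vu\|, && j\in\cH,\\
\vx_i&=-\bA_i^\dagger\bA_\cH\vx_\cH .
\end{align*}
All other blocks are zero. The group $\cG_1$ draws BOMP to the decoys, the other groups are nearly invisible to block $i$, and $\cH$ cancels block $i$ exactly:
\begin{equation}\label{eq:cancel}
\bP_i(\bA_i\vx_i+\bA_\cH\vx_\cH)=\mathbf{0}.
\end{equation}

By (F2), $\vu^H\bA_\cH\vx_\cH=(R/4)\sum_{j\in\cH}\|\bA_j^H\vu\|\gtrsim\kappa Rh$. Together with $\|\bA_i^H\bA_j\|\lesssim\kappa$, this gives $\|\vx_i\|\asymp\kappa Rh$. Since $C_1\le\kappa Rh\le C_1+\kappa R$, we obtain $1\le\|\vx_i\|\le R/4$ by choosing first $C_1$ and then $C$ large. Thus $\vx\in\cX(K,R)$.

Put $L=\min\{\bar L,\lfloor1/(2\sqrt\delta)\rfloor\}$ and $q=q_L$. If $L=\bar L$, then $q=h+1$. Otherwise $q\le K(1-\epsilon)^L\le\sigma$ for small $\delta$, because $\sigma\asymp c_1\delta^2K$. In both cases, $q\le K/2$.

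Write $\cF_\ell=\cG_0\cup\cdots\cup\cG_\ell$. Call the $q_\ell$ used blocks outside $\cF_\ell$ the \emph{later} blocks, and let $\vv_\ell$ be their contribution to $\vy$. Then $\|\vv_\ell\|\asymp R\sqrt{q_\ell}$. We claim that
\begin{align}
\|\bP_i\vv_\ell\|&\lesssim\kappa R\sqrt{\epsilon q_\ell},\label{eq:vi}\\
\|\bP_j\vv_\ell\|&\le\|\vx_j\|+O(\delta R/\sqrt\epsilon)\quad\text{for later } j\neq i.\label{eq:vj}
\end{align}

For \eqref{eq:vi}, condition on $\bA_i$ and apply (F4) in an orthonormal basis of its range. This gives $\|\bP_i\bS_k\vz_k\|\le\epsilon\kappa\sqrt{|\cG_k|}$ for $k\ge2$. Now use \eqref{eq:tele} and \eqref{eq:cancel}. If $\ell=0$, the additional term $\bA_{\cG_1}\vx_{\cG_1}$ is independent of $\bA_i$ and has norm $O(R\sqrt{\epsilon K})$, so (F1) applies.

For \eqref{eq:vj}, separate the term $\bA_j\vx_j$. The matrices $\sum_{l\in\cG_k\setminus\{j\}}\bA_l$ and the vectors $\sum_{l\in\cG_1\setminus\{j\}}\bA_l\vx_l$ and $\sum_{l\in\cH\setminus\{j\}}\bA_l\vx_l$ are independent of $\bA_j$. By regularity, their norms are $O(\sqrt{|\cG_k|})$, $O(R\sqrt K)$, and $O(R\sqrt K)$. Apply (F1) to each, and use \eqref{eq:tele} and $\|\bP_j\bA_i\vx_i\|\lesssim\kappa R$.

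\subsection{Correlations Along Trial Runs}
To handle the dependence between $\vx$, $\bA$, and the selections, we first study restricted runs. For $0\le\ell\le L$, \emph{trial $\ell$} starts with $\cF_{\ell-1}$ selected, where $\cF_{-1}=\varnothing$. It runs BOMP for $|\cG_\ell|$ iterations, allowing only blocks in $\cG_\ell$. Its \emph{states} are the selected sets $\Omega$ after each iteration. For $\ell=0$, we also count $\Omega=\varnothing$ as a state.

Fix a state, and put $\cT=\cG_\ell\setminus\Omega$. The residual is $\vr=\vv_\ell+\vf$, where
\[
\vf=\bA_\cT\vx_\cT-\bP_\Omega(\bA_\cT\vx_\cT+\vv_\ell)\in\ran(\bA_{\cF_\ell}).
\]
If $\ell=0$, then $\vx_\cT=\mathbf{0}$. Otherwise $|\cT|\le|\cG_\ell|-1\le2\epsilon q_\ell$. By \eqref{eq:cross}, for small $\epsilon$ and $\delta\le\sqrt\epsilon$,
\begin{equation}\label{eq:f}
\|\vf\|\lesssim R\sqrt{\epsilon q_\ell},\qquad\|\vr\|\asymp R\sqrt{q_\ell}.
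\end{equation}

We next show that every later block $j$, including $i$, satisfies
\begin{equation}\label{eq:decouple}
\|\bP_j\vr\|\le(1+O(\delta))\|\bP_j\vv_\ell\|+O(\kappa\|\vf\|).
\end{equation}
This is trivial if $\ell=s=0$, since then $\vf=\mathbf{0}$. Otherwise, let $\cW=\ran(\bS_\ell)+\operatorname{span}(\vv_\ell)$ and write
\[
\vf=\alpha\vv_\ell+\bS_\ell\bm\zeta+\vf^\perp,\qquad \vf^\perp\perp\cW.
\]
Let $\tilde\vv$ be the component of $\vv_\ell$ orthogonal to $\ran(\bS_\ell)$, so that $\alpha=\tilde\vv^H\vf/\|\tilde\vv\|^2$. Both $\vf$ and $\ran(\bS_\ell)$ lie in $\ran(\bA_{\cF_\ell})$, and $\|\bP_{\cF_\ell}\vv_\ell\|\lesssim\delta\|\vv_\ell\|$ by \eqref{eq:cross}. Hence $|\alpha|\|\vv_\ell\|\lesssim\delta\|\vf\|$. It follows that $|\alpha|\lesssim\delta$ and $\|\bS_\ell\bm\zeta\|\lesssim\|\vf\|$. Applying (F1) to an orthonormal basis of $\ran(\bS_\ell)$ gives $\|\bP_j\bS_\ell\bm\zeta\|\lesssim\kappa\|\vf\|$.

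It remains to bound $\|\bP_j\vf^\perp\|$. Condition on $\bA_{\cF_\ell}$, and let $\bY$ be the matrix of later blocks. The coefficients of earlier groups do not affect trial $\ell$, because those groups have been projected out. So the trial depends on $\bY$ only through $\vx_{\cG_\ell}$ and $\vv_\ell$. Moreover, $\vx_{\cG_\ell}$ and the coefficients of the later blocks depend on $\bY$ only through $\bY^H\bY$ and $\bS_\ell^H\bY$.

Consider the group of unitary matrices that fix $\ran(\bS_\ell)$ pointwise. Acting on $\bY$ from the left, this group preserves the law of $\bY$, leaves those coefficients unchanged, and rotates $\vv_\ell$ and $\cW$ along with $\bY$. Given $\bY$, draw $\bV$ from the Haar measure on the subgroup that fixes $\cW$ pointwise. The law of $\bV\bY$ is again invariant under the whole group, and $\bV\bY$ lies in the orbit of $\bY$. An invariant law under a compact group is determined by the law of the orbit, so $\bV\bY$ is distributed as $\bY$.

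Replacing $\bY$ by $\bV\bY$ leaves $\vv_\ell$, the trial, and $\vf^\perp$ unchanged, and replaces $\bP_j$ by $\bV\bP_j\bV^H$. Conditionally on $\bY$, the vector $\bV^H\vf^\perp$ is uniform on a sphere in $\cW^\perp$, whose dimension is at least $M-d-1$. Thus (F3) gives $\|\bP_j\vf^\perp\|\lesssim\kappa\|\vf^\perp\|$, which proves \eqref{eq:decouple}.

An unused block $l\notin\cG_0$ is independent of the signal and of all trials, so (F1) and (F2) apply to $\vr$ directly. Combining this with \eqref{eq:vi}--\eqref{eq:decouple}, we obtain in every state of trial $\ell$
\begin{align}
\|\bP_l\vr\|&\asymp\kappa R\sqrt{q_\ell} &&\text{for unused } l\notin\cG_0,\label{eq:sl}\\
\|\bP_i\vr\|&\lesssim\sqrt\epsilon\,\kappa R\sqrt{q_\ell},\label{eq:si}\\
\|\bP_j\vr\|&\le\|\vx_j\|+O(\delta R/\sqrt\epsilon) &&\text{for later } j\ne i.\label{eq:sj}
\end{align}
We fix $\epsilon$ so small that $\|\bP_i\vr\|\le\|\bP_l\vr\|/2$.

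\subsection{BOMP Follows the Trials}
Let $\cF_{\ell-1}\subseteq\Omega\subsetneq\cF_\ell$, $\cT=\cF_\ell\setminus\Omega$, $\vr=\bP_\Omega^\perp\vy$, and $\vg=\bA_{\cF_\ell}^\dagger\vy$. Since $\vy-\bA_{\cF_\ell}\vg$ is orthogonal to $\ran(\bA_{\cF_\ell})$, we have $\bA_\cT^H\vr=\bA_\cT^H\bP_\Omega^\perp\bA_\cT\vg_\cT$. By \eqref{eq:gram},
\begin{equation}\label{eq:best}
\max_{j\in\cT}\|\bP_j\vr\|\ge(1-O(\delta))\min_{j\in\cG_\ell}\|\vg_j\|.
\end{equation}

\emph{Case $\ell=0$, $s\ge1$.} Write $\vy=\beta\vb+\vy'$ with $\vy'\perp\vb$. The vector $\vv_1$ is independent of $\vb$ and has a unitarily invariant law. By (F2) and (F3), for large $K$,
\[
|\beta|\ge R\sum_{j\in\cG_1}\|\bA_j^H\vb\|-|\vb^H\vv_1|\gtrsim\epsilon\kappa RK.
\]
With $\ve_1$ the first standard basis vector, every block of $\bA_{\cG_0}^\dagger\vb$ equals $\ve_1/\|\bS_0\ve_1\|$, whose norm is $\gtrsim1/\sqrt s$. Given $\bA_{\cG_0}$, the law of $\vy'$ is invariant under unitaries that fix $\vb$. By (F3), every block of $\bA_{\cG_0}^\dagger\vy'$ has norm $O(\kappa\|\vy\|)=O(\delta R)$. Since $s\le c_1\kappa^2K^2$, we have $|\beta|/\sqrt s\gtrsim\epsilon R/\sqrt{c_1}$. For small $c_1$, the bound \eqref{eq:best} therefore exceeds $3R$. By \eqref{eq:sl}--\eqref{eq:sj}, all blocks outside $\cG_0$ have correlation at most $2R$ in the states of trial $0$. So BOMP follows trial $0$.

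\emph{Case $1\le\ell\le L$.} Here $\vg=\vx_{\cF_\ell}+\bA_{\cF_\ell}^\dagger\vv_\ell$. The vector $\vv_\ell$ is independent of $\bA_{\cF_\ell}$ and has a unitarily invariant law. By (F3), $\|\vg_j\|\ge a_\ell-O(\delta R)$ for $j\in\cG_\ell$, so \eqref{eq:best} is at least $a_\ell-O(\delta R)$.

Since $\ell\le L$, every later block has norm at most $a_\ell-R\sqrt\delta$. Apply \eqref{eq:sl}--\eqref{eq:sj} in the last state of trial $\ell-1$ and in the states of trial $\ell$. Every block outside $\cF_\ell$ has correlation at most
\[
a_\ell-R\sqrt\delta+O(\delta R/\sqrt\epsilon).
\]
For small $\delta$, this is strictly below \eqref{eq:best}. By induction, BOMP follows all trials.

The trials take $\tau$ iterations in total, which proves (a). Part (b) follows from \eqref{eq:sl} and \eqref{eq:si}. For its last claim, note that a state of trial $\ell\ge1$ at time $t\le K/2$ has $q_{\ell-1}\ge K/2$, and hence $q_\ell\ge K/4$.

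\subsection{The Last Iterations}
Suppose $q=h+1$, so that $\Omega^\tau=\cF_{\bar L}$. Put $\tilde\bA_j=\bP_{\cF_{\bar L}}^\perp\bA_j$. By (F1), $\|\bA_l^H\tilde\bA_j\|\lesssim\kappa$ for distinct $j,l\notin\cF_{\bar L}$. After any subset $\cH'\subseteq\cH$ has also been selected, the residual has the form
\[
\vr=\sum_{j\in\cH\cup\{i\}}\tilde\bA_j\vg_j,\qquad\vg_i=\vx_i.
\]
We have $\|\vr\|\lesssim R\sqrt h$. By \eqref{eq:gram}, also $\|\vg\|\lesssim R\sqrt h$, so $\sum_j\|\vg_j\|\lesssim Rh$. Since $\|\vx_i\|\lesssim\kappa Rh$, block $i$ and all unselected unused blocks have correlation $O(\kappa Rh)$. This is below $R/8$, because $\kappa h\le C_1/R+\kappa$ is small.

If $\cH'\neq\cH$, let $\cT=(\cH\setminus\cH')\cup\{i\}$. By \eqref{eq:gram},
\[
\|\bA_\cT^H\vr\|\ge0.99\,(R/4)\sqrt{|\cT|-1}.
\]
As $|\cT|\ge2$, some block in $\cT$ has correlation above $R/8$. BOMP therefore selects a block of $\cH$. This proves (c) and Lemma~\ref{lem:hide}.\hfill$\square$

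\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Both $\mL$ and $\mF$ are at most $2R^2K^2$. Hence $h\le K/4$ for small $c$ and large $K$, and Lemma~\ref{lem:hide} applies. Since $P\ge s$, every unused block outside $\Omega^P$ is covered by part (b).

If $P\le\tau$, then $i\notin\Omega^P$, and $\lambda_i^t<\lambda_l^t$ for all $t\le P$ and all unused $l\notin\Omega^P$. Every monotone rule, including LMP, then returns a used block.

Suppose instead that $P>\tau=K+s-q$. Then $s\ne P$, so $s=\lfloor\sigma\rfloor$. Also $q>s$, because $P\le K$, and hence $q=h+1$. With $g=K-P+s$, the inequality $P>\tau$ becomes
\begin{equation}\label{eq:g}
h\ge g.
\end{equation}

\emph{Part (i).} From $m\le c\,\mF$, we obtain
\[
m\le2c\max\{R^{2/3}K^{4/3},\,R^2(K-P)^2\}.
\]
For small $c$, this gives $C_1\sqrt m/R\le\max\{\sigma,K-P\}/8$. Moreover, $g\ge2$. This is clear for $P\le K-2$, and otherwise the cap gives $\sigma\ge c_1/c\ge2$. Thus $h<1+(g+1)/8<g$, which contradicts \eqref{eq:g}. So $P\le\tau$, and (i) follows.

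\emph{Part (ii).} We have $g\ge1$, using the cap if $P=K$. Hence $P\le K+s-1=\tau+h$, and part (c) of the lemma shows that $i\notin\Omega^P$. By \eqref{eq:g}, $K-P\le h$. Together with $m\le c\,\mL$, this yields $h\le1+C_1\sqrt c\,(K^{3/4}+h)$. For small $c$, therefore,
\[
h\le2+2C_1\sqrt c\,K^{3/4}.
\]
Recall that $P-1\ge\tau\ge K/2$. For every unused $l\notin\Omega^P$, parts (b) and (c) give absolute constants $c',C'>0$ such that
\begin{align*}
\sum_{t=0}^{P-1}(\lambda_l^t-\lambda_i^t)
&\ge\frac12\sum_{t\le K/2}\lambda_l^t-\sum_{\tau<t<P}\lambda_i^t\\
&\ge\kappa R\,(c'K^{3/2}-C'h^2).
\end{align*}
The right side is positive for small $c$ and large $K$. The used block $i$ thus has a smaller score than every unused candidate, and LMP fails.\hfill$\square$

\end{document}
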